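# The Sharp Long-Horizon Factor for Linear Regret Optimal Control of Time-Invariant Systems Is 8/π²

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didier, Sieber and Zeilinger synthesise controllers for pointwise ellipsoidally bounded disturbances through a semi-definite program (SDP). They show that the optimal dynamic regret of linear controllers is at least $2/\pi$ times the SDP value. We determine the best possible factor for stabilisable linear time-invariant systems without state or input constraints, in the limit of long horizons. It is $8/\pi^2$: this factor is valid in all dimensions and is approached by lightly damped oscillators with two states. On these oscillators, every controller returned by the SDP has a worst-case regret nearly $\pi^2/8$ times that of an explicit linear controller. We also show that the SDP value stays within a horizon-independent constant of the bound of the infinite horizon bounded energy design. Finally, we construct a time-invariant system on which a nonlinear controller goes below $8/\pi^2$ by a small margin.

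**Index Terms:** Optimal control, robust control, dynamic regret, semi-definite programming.

## I. INTRODUCTION

Regret optimal control measures a causal controller against the input sequence that would have been best in hindsight. For linear dynamics, quadratic costs and disturbances of bounded energy, the optimal controller is known for finite [2] and infinite horizons [3].

Persistent disturbances are more naturally described by a bound at every time step. For ellipsoidal bounds, [1] gives an SDP whose value $\bar\gamma_T$ bounds the regret of the resulting controller over a horizon $T$. It also shows that no linear controller achieves less than $\frac2\pi\bar\gamma_T$. The factor $2/\pi$ comes from a theorem about arbitrary positive semi-definite quadratic forms, so it uses nothing about the dynamics. This leaves open what the right factor is for time-invariant systems, and whether the gap reflects a loose bound or a suboptimal controller.

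*Contributions.* We answer both questions for a fixed, unconstrained, stabilisable time-invariant system as $T\to\infty$. In Section III, we raise the factor for linear controllers from $2/\pi\approx0.637$ to $8/\pi^2\approx0.811$ and determine $\bar\gamma_T$ up to an additive constant. For scalar disturbances, we show that independent random signs already drive every SDP controller to its bound, again up to a constant. In Section IV-A, we show that $8/\pi^2$ is sharp, so the SDP controller itself loses a factor approaching $\pi^2/8$. In Section IV-B, we show that the improved factor fails for nonlinear controllers.

*Related Work.* The guarantee of [1] was extended to weighted regret in [4], with a factor of at most $2/\pi$. Both rest on Nesterov's theorem [5], whose constant is optimal for general quadratic forms, see [6]. Improvements in terms of the size or rank of the form are given in [7], [8], and they vanish as these grow. The number $8/\pi^2$ is the rank two constant of [7]. It appears here because a stationary disturbance covariance is a mixture of covariances of sinusoids. We round each sinusoid using the first harmonic of a square wave, as in describing function analysis [9].

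The reduction of regret to a Nehari problem is due to [3], and the regret identity below is known, see e.g. [10]. Nonlinear controllers are known to outperform linear ones in $\ell_1$-control [12] and in distributionally robust regret minimisation [13]. Our nonlinear controller uses the pathwise form of a martingale inequality, an idea from online learning [14].

*Notation.* Norms are Euclidean or induced unless indicated, and $\mathrm i$ is the imaginary unit. The symbols $C$ and $O(1)$ denote quantities bounded independently of $T$. They may depend on the system.

## II. PROBLEM FORMULATION

We consider the system
$$x_{k+1}=Ax_k+Bu_k+Ew_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^r$, a known initial state, and the cost
$$J=\sum_{k=0}^{T-1}x_k^\top Qx_k+x_T^\top Q_fx_T+\sum_{k=0}^{T}u_k^\top Ru_k .$$

**Assumption 1.** The pair $(A,B)$ is stabilisable, $E$ has full column rank, and $Q,Q_f,R\succ0$. The disturbances satisfy $w_k^\top Pw_k\le1$ with $P\succ0$. None of these data depend on $T$.

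Replacing $E$ by $EP^{-1/2}$, we take $P=\mathbb I$. The regret is $J-J^*$, where $J^*$ is the least cost of any input sequence for the same disturbances.

A causal controller chooses $u_k$ from $x_0,\dots,x_k$, or equivalently from $w_0,\dots,w_{k-1}$. We call it *linear* if this dependence is affine, with possibly time-varying coefficients. Let $\mathrm{Reg}^{\rm lin}_T$ and $\mathrm{Reg}^{\rm all}_T$ be the infimum of the worst-case regret over linear controllers and over all causal controllers, respectively.

After a Schur complement, the SDP of [1, Theorem 2] minimises $\sum_{k=0}^T\lambda_k$ over $\lambda_k\ge0$ and causal linear system responses, subject to
$$(J-J^*)(\alpha x_0,\mathbf w)\le\lambda_T\alpha^2+\sum_{k=0}^{T-1}\lambda_k\|w_k\|^2\quad\text{for all }\alpha\in\mathbb R,\ \mathbf w\in\mathbb R^{rT}. \tag{1}$$
We denote its value by $\bar\gamma_T$. Clearly $\mathrm{Reg}^{\rm all}_T\le\mathrm{Reg}^{\rm lin}_T\le\bar\gamma_T$.

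## III. THE SDP OVER LONG HORIZONS

### A. Regret as a prediction error

Let $S_T=Q_f$, $H_T=R$, $K_T=0$, and for $k<T$ let
$$H_k=R+B^\top S_{k+1}B,\qquad K_k=H_k^{-1}B^\top S_{k+1}A,$$
$$F_k=A-BK_k,\qquad S_k=Q+A^\top S_{k+1}F_k .$$
Under Assumption 1, these matrices converge geometrically in $T-k$ to limits $H,K,F,S$. Here $S$ is the stabilising Riccati solution and $F$ is Schur stable [15]. Define
$$L_j=H^{-1/2}B^\top(F^\top)^jSE,\qquad (Lw)_k=\sum_{j\ge0}L_jw_{k+j}.$$
Let $\sigma$ be the norm of the finite rank Hankel operator $\Gamma=[L_{h+j}]_{h,j\ge0}$.

We describe controllers through the variables
$$v_k=-H_k^{1/2}(u_k+K_kx_k).$$
This change of variables is invertible and preserves causality and linearity. Thus $v_k$ is a free function of $w_0,\dots,w_{k-1}$.

**Lemma 1.** *There are matrices $\tilde L_{k,j}$, vanishing for $j\ge T$, such that*
$$J-J^*=\sum_{k=0}^T\Big\|\sum_{j\ge k}\tilde L_{k,j}w_j-v_k\Big\|^2,\qquad \sum_{k=0}^{T-1}\sum_{j\ge k}\|\tilde L_{k,j}-L_{j-k}\|\le C. \tag{2}$$

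*Proof.* Fix $\mathbf w$. By backward induction, the optimal non-causal cost-to-go is $V_k(x)=x^\top S_kx+2x^\top p_k+\text{const}$, where
$$p_T=0,\qquad p_k=F_k^\top q_k,\qquad q_k=S_{k+1}Ew_k+p_{k+1}.$$
Completing the square in $u_k$ shows that the stage cost plus $V_{k+1}(x_{k+1})-V_k(x_k)$ equals $\|H_k^{-1/2}B^\top q_k-v_k\|^2$. Summing over $k$ gives the identity, with
$$\tilde L_{k,j}=H_k^{-1/2}B^\top F_{k+1}^\top\cdots F_j^\top S_{j+1}E,\qquad k\le j<T.$$

In a suitable norm, all but boundedly many $F_k$ are uniform strict contractions. Hence a product of $h$ consecutive factors has norm at most $C\vartheta^h$, for some $\vartheta<1$ that also bounds the rate of the Riccati convergence. Replacing the factors by their limits one at a time gives
$$\|\tilde L_{k,j}-L_{j-k}\|\le C\vartheta^{j-k}\vartheta^{T-j},\qquad k\le j<T.$$
For $j\ge T$ we use $\|L_{j-k}\|\le C\vartheta^{j-k}$. Both bounds have sums that are bounded independently of $T$. ∎

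In particular, if $v_T=0$ and the $v_k$ are uniformly bounded, then
$$J-J^*=\sum_{k=0}^{T-1}\|(Lw)_k-v_k\|^2+O(1) \tag{3}$$
for all admissible disturbances, extended by zero outside the horizon. Our lower bounds use the following consequence of (2).

**Lemma 2.** *Let $w_k$, $y_k$ be random sequences with $\mathbb E\|w_k\|^2\le1$ and $\mathbb E\|y_k\|^2=1$. Suppose that $\mathbb E\,y_k^\top v_k=0$ and $\mathbb E\,y_k^\top(Lw)_k=c\ge0$ for $0\le k<T$. Then $\mathbb E(J-J^*)\ge c^2T-Cc$.*

*Proof.* Apply $\|a\|^2\ge2c\,y_k^\top a-c^2\|y_k\|^2$ to the first $T$ terms of the regret in (2). By the Cauchy–Schwarz inequality, replacing $\tilde L_{k,j}$ by $L_{j-k}$ changes the expectation by at most $2c\|\tilde L_{k,j}-L_{j-k}\|$. ∎

We also use Nehari's theorem in its rational form [11], see also [3]. For $L(z)=\sum_{j\ge0}L_jz^j$, there is a real rational $N(z)=\sum_{j\ge1}N_jz^{-j}$ with geometrically decaying coefficients such that
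$$\max_{|z|=1}\|L(z)-N(z)\|=\sigma. \tag{4}$$
This is the infinite horizon bounded energy design of [3], whose regret is at most $\sigma^2$ times the disturbance energy.

### B. The improved factor

**Theorem 1.** *Under Assumption 1,*
$$|\bar\gamma_T-\sigma^2T|\le C\qquad\text{and}\qquad\frac8{\pi^2}\,\bar\gamma_T-C\le\mathrm{Reg}^{\rm lin}_T\le\bar\gamma_T .$$

*Proof.* By (2), a linear system response has regret $\|G\mathbf w+G_0x_0\|^2$, and $G_0$ can be made zero without changing $G$. Optimal solutions of (1) therefore have $\lambda_T=0$ and $G_0x_0=0$. The constraint becomes
$$G^\top G\preceq\Lambda:=\operatorname{blkdiag}(\lambda_0\mathbb I,\dots,\lambda_{T-1}\mathbb I). \tag{5}$$

*Upper bound on $\bar\gamma_T$.* Take $v_k=\sum_{j\ge1}N_jw_{k-j}$ for $k<T$, and $v_T=0$. Apart from a zero block row, $G=G_\infty+\Delta$. Here $G_\infty$ is a finite section of the Toeplitz operator with symbol $L-N$, and the norms of the blocks of $\Delta$ have bounded sum.

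We have $\|G_\infty\|\le\sigma$, and the block rows of $G_\infty$ have bounded absolute sums. Hence $G^\top G\preceq\sigma^2\mathbb I+\Xi$ for a symmetric $\Xi$ with $\sum_{k,j}\|\Xi_{k,j}\|\le C$. The multipliers $\lambda_k=\sigma^2+\sum_j\|\Xi_{k,j}\|$ satisfy (5) by diagonal dominance, so $\bar\gamma_T\le\sigma^2T+C$.

*Lower bound on $\bar\gamma_T$.* We may assume $\sigma>0$. Choose real unit vectors $f,g$ with $\Gamma f=\sigma g$ and $\Gamma^\top g=\sigma f$. Their entries decay geometrically. Put $f_j=0$ for $j<0$ and $\hat f(z)=\sum_jf_jz^{-j}$, which is a nonzero rational function.

Draw $\theta\in[-\pi,\pi]$ with density $\|\hat f(e^{\mathrm i\theta})\|^2/2\pi$, and draw an independent uniform phase $\phi$. Define
$$e_k=\frac{\sqrt2\cos(k\theta+\phi)}{\|\hat f(e^{\mathrm i\theta})\|},\qquad s_k=\sum_{j\ge0}f_je_{k-j},\qquad y_k=\sum_{h\ge0}g_he_{k+h}.$$
The $e_k$ are centred and orthonormal, because $\mathbb E\,e_ke_j=\frac1{2\pi}\int_{-\pi}^{\pi}\cos((k-j)\theta)\,d\theta$. Consequently $\mathbb E\|s_k\|^2=\mathbb E\|y_k\|^2=1$, and
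$$\mathbb E\,y_ks_j^\top=0\quad(j<k),\qquad\mathbb E\,y_k^\top(Ls)_k=g^\top\Gamma f=\sigma. \tag{6}$$
For every feasible point of (5), Lemma 2 applied to $s$ yields
$$\sum_k\lambda_k=\mathbb E\,\mathbf s^\top\Lambda\mathbf s\ge\mathbb E\|G\mathbf s\|^2\ge\sigma^2T-C. \tag{7}$$

*Lower bound on the regret.* The signal $s$ need not be admissible, so we round it. Given $\theta$, let $\psi=\frac12\arg(\hat f^\top\hat f)$, evaluated at $e^{\mathrm i\theta}$ and with $\arg0=0$. Write
$$e^{-\mathrm i\psi}\hat f/\|\hat f\|=a-\mathrm ib,\qquad a,b\in\mathbb R^r.$$
Then $a^\top b=0$ and $\|a\|^2+\|b\|^2=1$. With $\phi_k=k\theta+\phi+\psi$, we have $s_k=\sqrt2\,(a\cos\phi_k+b\sin\phi_k)$. Set
$$w_k=a\operatorname{sgn}(\cos\phi_k)+b\operatorname{sgn}(\sin\phi_k).$$
Orthogonality of $a$ and $b$ gives $\|w_k\|\le1$.

As a function of $\phi$, the first harmonic of $w_j$ is $\frac{2\sqrt2}{\pi}s_j$, while $y_k$ is a pure first harmonic. Hence
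$$\mathbb E\,y_kw_j^\top=\frac{2\sqrt2}\pi\,\mathbb E\,y_ks_j^\top\quad\text{for all }k,j.$$
By (6), every linear controller satisfies the hypotheses of Lemma 2 with $c=2\sqrt2\,\sigma/\pi$. Its worst-case regret is therefore at least $\frac8{\pi^2}\sigma^2T-C$. ∎

**Remark 1.** Suppose that the disturbance set is the unit ball and $Q_f=S$. Then $\tilde L_{k,j}=L_{j-k}$ for $j<T$. By (4), the bounded energy SDP of [1, Theorem 1] with energy $T$ has value $\gamma_T\le\sigma^2T$. Theorem 1 gives $\gamma_T-\bar\gamma_T\le C$. In this case, the improvement that the SDP obtains from pointwise bounds does not grow with the horizon.

### C. Regret of the synthesised controller

The SDP controller could conceivably perform much better than its bound. For scalar disturbances it does not.

**Theorem 2.** *Let Assumption 1 hold with $r=1$, and let the $w_k$ be independent uniform signs. Then the controller of every optimal solution of (1) satisfies $\mathbb E(J-J^*)\ge\bar\gamma_T-C$.*

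*Proof.* For $\sigma=0$ this follows from Theorem 1, so let $\sigma>0$. We first show that $f$ can be chosen such that $\hat f$ has no zeros on the unit circle.

For $h\ge0$, the coefficient of $z^h$ in $(L-N)\hat f$ is $(\Gamma f)_h$. Therefore
$$\sigma=\|\Gamma f\|\le\|(L-N)\hat f\|_{L^2}\le\sigma .$$
Equality implies that $\|L-N\|=\sigma$ on the whole circle. It also implies that $(L-N)\hat f$ has no negative Fourier coefficients, and hence no poles in $|z|\le1$.

Let $\chi$ be the real monic polynomial whose zeros are the zeros of $\hat f$ on the circle, with multiplicity. Then $\hat f/\chi$ has no poles in $|z|\ge1$, including infinity, and $(L-N)\hat f/\chi$ has no poles in $|z|\le1$. The coefficient sequence $f'$ of $\hat f/\chi$ thus satisfies $\|\Gamma f'\|=\sigma\|f'\|$. We replace $f$ by $f'/\|f'\|$, and $g$ accordingly.

Now $\mathbb E\,\mathbf s\mathbf s^\top\succeq\mu\mathbb I$ with $\mu=\min_{|z|=1}|\hat f(z)|^2>0$. For an optimal solution, let $Z=\Lambda-G^\top G\succeq0$. Theorem 1 and (7) give
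$$\mu\operatorname{tr}Z\le\mathbb E\,\mathbf s^\top Z\mathbf s=\bar\gamma_T-\mathbb E\|G\mathbf s\|^2\le C.$$
The expected regret under independent signs is $\operatorname{tr}G^\top G=\bar\gamma_T-\operatorname{tr}Z$. ∎

## IV. LIMITS OF THE IMPROVED FACTOR

We specify examples by their coefficients $L_j$, which the next lemma justifies.

**Lemma 3.** *Let $L_j=B_0^\top(F^\top)^jE_0$, where $B_0\in\mathbb R^{n\times m}$, $0\ne E_0\in\mathbb R^n$ and $F$ is Schur stable. These are the coefficients of a stable system with $n$ states, $m$ inputs and $r=1$ that satisfies Assumption 1, with any $Q_f\succ0$.*

*Proof.* After a similarity transformation, $\|F\|<1$. For $\beta>0$ set
$$B=\beta B_0,\quad E=E_0/\beta,\quad R=\mathbb I-B^\top B,\quad A=(\mathbb I-BB^\top)^{-1}F,\quad Q=\mathbb I-A^\top F.$$
For small $\beta$, we have $Q,R\succ0$ and $\|A\|<1$. The matrix $S=\mathbb I$ gives $H=\mathbb I$, $K=B^\top A$, $A-BK=F$ and $Q+A^\top SF=S$. It is therefore the stabilising Riccati solution, and the coefficients are as claimed. ∎

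Both constructions below use the following bound. For an integer $p\ge2$, $\theta=\pi/p$ and $w_j\in[-1,1]$,
$$\Big|\frac1p\sum_{j=0}^{p-1}e^{\mathrm ij\theta}w_j\Big|\le\kappa_p:=\frac1{p\sin(\pi/2p)}. \tag{8}$$
Indeed, the left-hand side is at most $\max_\phi\frac1p\sum_j|\cos(j\theta+\phi)|$. Reducing the angles modulo $\pi$ to $[-\pi/2,\pi/2)$ turns this sum into the real part of a geometric sum of modulus $1/\sin(\theta/2)$. Note that $\kappa_p\to2/\pi$ as $p\to\infty$.

### A. Sharpness for linear controllers

**Theorem 3.** *For every $\varepsilon>0$, there is a stable system satisfying Assumption 1 with $n=2$, $m=r=1$ and $\sigma>0$ such that, for all sufficiently large $T$,*
$$\Big(\frac8{\pi^2}-\varepsilon\Big)\bar\gamma_T\le\mathrm{Reg}^{\rm all}_T\le\mathrm{Reg}^{\rm lin}_T\le\Big(\frac8{\pi^2}+\varepsilon\Big)\bar\gamma_T .$$

*Proof.* Let $\theta=\pi/p$ and $0<\rho<1$. Applying Lemma 3 with $F$ equal to $\rho$ times a rotation by $\theta$, we obtain a system with
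$$L_j=2(1-\rho)\rho^j\cos(j\theta).$$
For a multiple $M$ of $p$, consider the controller with $v_T=0$ and
$$v_k=\frac1M\sum_{j=1}^M\cos(j\theta)\,w_{k-j},\qquad k<T. \tag{9}$$

*Regret of (9).* Define
$$a(\omega)=\frac{1-\rho}{1-\rho e^{\mathrm i\omega}},\qquad b(\omega)=\frac1M\sum_{j=1}^Me^{-\mathrm ij\omega}.$$
The frequency response $\hat G(\omega)$ of $w\mapsto Lw-v$ is the sum of the values of
$$a-\tfrac12b=(a-\tfrac12)b+a(1-b)$$
at $\omega+\theta$ and $\omega-\theta$. We use three estimates.

- Since $\operatorname{Re}(1/a)\ge1$, we have $|a-\frac12|\le\frac12$.
- Since $|1-b|\le M|1-e^{\mathrm i\omega}|\le2M|1-\rho e^{\mathrm i\omega}|$, we have $|a(1-b)|\le2M(1-\rho)$.
- One of $\omega\pm\theta$ has distance at least $\theta$ from $2\pi\mathbb Z$, so $|b(\omega+\theta)b(\omega-\theta)|\le1/(M\sin\frac\theta2)$.

Together with $|b|\le1$, they give
$$|\hat G(\omega)|^2\le\tfrac14|b(\omega+\theta)|^2+\tfrac14|b(\omega-\theta)|^2+\eta,$$
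$$\eta=\frac1{2M\sin(\theta/2)}+8M(1-\rho)+16M^2(1-\rho)^2.$$
By (8), the outputs of the filters $b(\omega\pm\theta)$ have modulus at most $\kappa_p$. They are nonzero at no more than $T+M$ time steps. Parseval's identity and (3) therefore yield
$$\mathrm{Reg}^{\rm lin}_T\le\big(\tfrac12\kappa_p^2+\eta\big)T+C. \tag{10}$$
We choose $p$ large, then $M$ large, and then $\rho$ close to one. This makes the coefficient in (10) arbitrarily close to $2/\pi^2$.

*Value of the SDP.* Test $\Gamma$ on the sequence $(\rho^j\cos j\theta)_{j\ge0}$. Its Rayleigh quotient gives
$$\sigma\ge2(1-\rho)\frac{\operatorname{Re}(d^2)}{\operatorname{Re}d},\qquad d=\frac1{2(1-\rho^2)}+\frac1{2(1-\rho^2e^{2\mathrm i\theta})}. \tag{11}$$
This lower bound tends to $\frac12$ as $\rho\to1$. Conversely, Theorem 1 and (10) give $\frac8{\pi^2}\sigma^2\le\frac12\kappa_p^2+\eta$. Hence $\sigma^2=\lim_T\bar\gamma_T/T$ is arbitrarily close to $\frac14$.

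*Arbitrary causal controllers.* Let $(\phi_k)$ be the stationary Markov chain on the circle that advances by $\theta$ with probability $\rho$ and is redrawn uniformly otherwise. The variables
$$\xi_k=e^{\mathrm i\phi_k}-\rho e^{\mathrm i\theta}e^{\mathrm i\phi_{k-1}}$$
are martingale differences with $\mathbb E|\xi_k|^2=1-\rho^2$. Set
$$w_k=\operatorname{sgn}(\cos\phi_k),\qquad y_k=\sqrt2\operatorname{Re}\sum_{h\ge0}(\rho e^{-\mathrm i\theta})^h\xi_{k+h}.$$
Then $\mathbb E\,y_kv_k=0$ for every causal controller.

The law of the chain is invariant under a common rotation of all phases. Averaging over this rotation gives $\mathbb E\,y_k^2=1$ and lets us replace $w_j$ by its first harmonic $\frac4\pi\cos\phi_j$ in $\mathbb E\,y_kw_j$. Using $e^{\mathrm i\phi_j}=\sum_{h\ge0}(\rho e^{\mathrm i\theta})^h\xi_{j-h}$, we obtain
$$\mathbb E\,y_kw_{k+j}=\frac{2\sqrt2}\pi(1-\rho^2)(j+1)\rho^j\cos(j\theta),\qquad j\ge0.$$
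Lemma 2 thus applies with
$$c=\frac{4\sqrt2}\pi(1-\rho)(1-\rho^2)\sum_{j\ge0}(j+1)\rho^{2j}\cos^2(j\theta).$$
As $\rho\to1$, the sum equals $\frac12(1-\rho^2)^{-2}$ plus a bounded term, so $c^2\to2/\pi^2$.

Both optimal regrets per step are therefore arbitrarily close to $2/\pi^2$, while the SDP value per step is arbitrarily close to $\frac14$. ∎

Theorems 1–3 together determine the loss of the synthesised controller.

**Corollary 1.** *Let Assumption 1 hold with $\sigma>0$, and let $W_T$ be the worst-case regret of any optimal solution of (1). Then $\limsup_TW_T/\mathrm{Reg}^{\rm lin}_T\le\pi^2/8$. For every $\varepsilon>0$, there is such a system with two states for which $\liminf_TW_T/\mathrm{Reg}^{\rm lin}_T\ge\pi^2/8-\varepsilon$, whichever optimal solutions are selected.*

### B. Nonlinear controllers

The adversary of Theorem 1 selects a frequency at random and keeps it. Against a linear controller, this is as effective as exciting all frequencies together. A nonlinear controller can distinguish the two situations. We first exploit this for complex signals in the unit disc.

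**Lemma 4.** *There exist an integer $D$, a number $\varrho<1$, and complex coefficients $(c_j)_{j\ge0}$ of a stable rational function with $\|[c_{h+j}]_{h,j\ge0}\|\ge1$, with the following property. A time-invariant rule computes uniformly bounded $v_k\in\mathbb C$ from $(\zeta_j)_{j<k}$ and achieves*
$$\sum_{k\in\mathbb Z}\Big|\sum_{j\ge0}c_j\zeta_{k+j}-v_k\Big|^2\le\varrho\,(T+D)$$
*for every $T$ and every complex sequence with $|\zeta_k|\le1$ that is supported on $T$ consecutive indices.*

*Proof.* Let $D=2^{102}$ and $\omega_l=\exp(2\pi\mathrm i\,2^l/D)$ for $l=1,\dots,100$. For $0<\rho<1$, to be fixed below, put $f_j=\rho^j\sum_l\omega_l^j$ for $j\ge0$. Let $\mathcal F$ be convolution with $f$ on $\ell_2(\mathbb Z)$. Its transfer function $\sum_l(1-\rho\omega_l/z)^{-1}$ has positive real part for $|z|\ge1$, including infinity. Hence $\mathcal F^{-1}$ is causal and stable.

The operator $U=\mathcal F^*\mathcal F^{-1}$ is unitary with a rational symbol. Define $c_j$ by $(U\zeta)_k=\sum_{j\in\mathbb Z}c_j\zeta_{k+j}$. The sequence $f$ is supported on nonnegative times, and $Uf$, the impulse response of $\mathcal F^*$, is supported on nonpositive times. Therefore
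$$\big\|[c_{h+j}]_{h,j\ge0}\,f\big\|=\|f\|. \tag{12}$$

Let $e=\mathcal F^{-1}\zeta$ and define $z_k\in\mathbb C^{100}$, starting from zero, by
$$z_k=\rho\operatorname{diag}(\omega_l)\,z_{k-1}+e_k\mathbf 1 .$$
Then $\zeta_k=\mathbf 1^\top z_k$. Both $e$ and $z$ are outputs of stable causal filters driven by $\zeta$.

For quantities $X,Y$ depending on $\zeta$, write $X\lesssim Y$ if
$$X\le Y+\operatorname{Re}\langle e,b\rangle\quad\text{for all admissible }\zeta,$$
where $b_k=\mathsf b(z_{k-1})$ for some function with $|\mathsf b(z)|\le C\|z\|_2$ that does not depend on $\zeta$ or $T$. This relation is transitive and is preserved by sums and positive multiples. Steps 1 and 2 establish
$$\|\zeta\|^2\lesssim0.95\,(T+D). \tag{13}$$

*Step 1: two potential functions.* For complex vectors, the second derivative of $\sum_l|x_l|^4$ in the direction $h$ is at most $12\|x\|_4^2\|h\|_4^2$. Away from the origin, that of the continuously differentiable function $\Psi(x)=\|x\|_4^2$ is thus at most $6\|h\|_4^2$. It follows that
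$$\Psi(x+h)\le\Psi(x)+\operatorname{Re}\langle h,\nabla\Psi(x)\rangle+3\|h\|_4^2,$$
and $\nabla\Psi$ is positively homogeneous of degree one.

Let $\tau=1-\rho^2$, $X_2=\sum_k\|z_k\|_2^2$ and $X_4=\sum_k\|z_k\|_4^2$. Apply the inequality to the recursion for $z_k$, with $h=e_k\mathbf 1$, and sum over $k$. This gives $\tau X_4\lesssim30\|e\|^2$. In the same way, the exact expansion of $\|z_k\|_2^2$ gives $100\|e\|^2\lesssim\tau X_2$. Hence
$$\|e\|^2\lesssim\tau X_2,\qquad X_4\lesssim0.3\,X_2. \tag{14}$$

*Step 2: the pointwise bound.* For $0\le j<D$, let $Y_k(j)=\zeta_{k+j}$ and $P_k(j)=\sum_l\omega_l^j[z_k]_l$. Let $|\cdot|_2$ and $|\cdot|_4$ be the norms for the uniform probability measure on these $D$ indices.

The congruence $2^{l_1}+2^{l_2}\equiv2^{l_3}+2^{l_4}\pmod D$ forces $\{l_1,l_2\}=\{l_3,l_4\}$. Orthogonality of characters therefore gives
$$|P_k|_2=\|z_k\|_2,\qquad|P_k|_4^4=2\|z_k\|_2^4-\|z_k\|_4^4 .$$
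In particular, $\sqrt2\,\|z_k\|_2^2\le|P_k|_4^2+\|z_k\|_4^2$.

Next, $Y_k(j)=\rho^jP_k(j)+\sum_{h=0}^{j-1}f_he_{k+j-h}$, where $|f_h|\le100$ and $1-\rho^j\le D\tau$. With $\delta_k=\max_j|Y_k(j)-P_k(j)|$, we obtain
$$\sum_k\delta_k^2\le C_0(\tau^2X_2+\|e\|^2)\lesssim2C_0\tau X_2$$
for a constant $C_0$ independent of $\rho$. Fix $\rho$ so that $202\,C_0\tau\le0.01$.

We have $\sum_k|Y_k|_2^2=\|\zeta\|^2$, and the pointwise bound gives $\sum_k|Y_k|_4^2\le T+D$. Using $(a+\delta)^2\le1.01a^2+101\delta^2$ and (14), we find
$$\|\zeta\|^2\lesssim1.02\,X_2,\qquad\sqrt2\,X_2\lesssim1.01\,(T+D)+0.31\,X_2 .$$
Since $1.02\cdot1.01/(\sqrt2-0.31)<0.95$, this proves (13).

*Step 3: the rule.* With $b$ from (13) and $0<\nu\le\frac12$, set
$$v_k=-\sum_{j<0}c_j\zeta_{k+j}+\nu\,(\mathcal F^{-1}b)_k.$$
This rule is strictly causal and bounded, and its error sequence is $U\zeta-\nu\mathcal F^{-1}b$. We have $\langle U\zeta,\mathcal F^{-1}b\rangle=\langle e,b\rangle$ and $\|\mathcal F^{-1}b\|^2\le C_1\|\zeta\|^2$ for some constant $C_1$. By (13) and $\|\zeta\|^2\le T$, the squared norm of the error is at most
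$$(1-2\nu+C_1\nu^2)\|\zeta\|^2+1.9\,\nu\,(T+D)\le(1-0.1\,\nu+C_1\nu^2)(T+D).$$
A sufficiently small $\nu$ gives $\varrho<1$. ∎

Modulation combines this gain with the factor $8/\pi^2$.

**Theorem 4.** *There is a stable system satisfying Assumption 1 with $r=1$, $m=2$ and $\sigma>0$ such that*
$$\limsup_{T\to\infty}\ \mathrm{Reg}^{\rm all}_T/\bar\gamma_T<8/\pi^2 .$$

*Proof.* Take $c_j$, $f$ and $\varrho$ from Lemma 4 and its proof. Let $\theta=\pi/p$, and let $M$ be a multiple of $2p$. For real $w$, define
$$\zeta_t=\frac1p\sum_{j=0}^{p-1}e^{-\mathrm ij\theta}w_{t+j},\qquad(Lw)_k=\sum_{j\ge0}c_j\,\zeta_{k-p+(j+1)M}\in\mathbb C\cong\mathbb R^2 .$$
This is a stable rational filter involving only $w_t$ with $t\ge k$, so Lemma 3 realises it.

At time $k$, the controller knows $\zeta_{k-p},\zeta_{k-p-M},\dots$, and $|\zeta_t|\le\kappa_p$ by (8). It can therefore run the rule of Lemma 4, scaled by $\kappa_p$, on each of the $M$ residue classes. Each subsequence is supported on at most $(T+p)/M+1$ consecutive indices. By (3),
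$$\mathrm{Reg}^{\rm all}_T\le\varrho\,\kappa_p^2\,T+C .$$

To bound $\sigma$, take $w_t=\operatorname{Re}(f_{\lfloor t/M\rfloor}e^{\mathrm it\theta})$, with $f_j=0$ for $j<0$. Then $\|w\|^2=\frac M2\|f\|^2$. Whenever $t\bmod M\le M-p$, we have $\zeta_t=\frac12f_{\lfloor t/M\rfloor}e^{\mathrm it\theta}$. For $k=-hM-l$ with $h\ge0$ and $0\le l\le M-p$, it follows that
$$\|(Lw)_k\|=\tfrac12\Big|\sum_{j\ge0}c_{h+j}f_j\Big|.$$
Together with (12), this gives
$$\sigma^2\ge\frac{\sum_{k\le0}\|(Lw)_k\|^2}{\|w\|^2}\ge\frac12\Big(1-\frac pM\Big).$$
By Theorem 1, the limit superior in the statement is at most $2\varrho\kappa_p^2/(1-p/M)$. For large $p$ and $M/p$, this is arbitrarily close to $8\varrho/\pi^2<8/\pi^2$. ∎

**Remark 2.** The margin in Theorem 4 is very small, and we do not determine the best long-horizon factor for nonlinear controllers. Gaussian rounding as in [5] places it in $[2/\pi,8/\pi^2)$. To see this, take independent standard Gaussian $e_k$ in the proof of Theorem 1. Diagonalise $\mathbb E\,s_ks_k^\top=\sum_l\mu_lq_lq_l^\top$ and set $w_k=\sum_l\sqrt{\mu_l}\,q_l\operatorname{sgn}(q_l^\top s_k)$. Then $\|w_k\|\le1$ and $y_k$ is independent of the past disturbances. Lemma 2 applies to every causal controller with $c=\sqrt{2/\pi}\,\sigma$.

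## V. NUMERICAL EXAMPLE

We evaluate the bounds for the oscillator of Theorem 3 with $p=8$, $M=1600$ and $\rho=1-10^{-7}$. In Lemma 3, we can take $B_0=[1\ \ 0]^\top$, $E_0=2(1-\rho)B_0$ and $\beta=10^{-4}$. Then $\frac12\kappa_8^2<0.2053$ and $\eta<0.0029$, while (11) gives $\sigma\ge\frac12$. The entries below follow from the proved inequalities and involve no simulation.

| Controller | Worst-case regret per step as $T\to\infty$ |
|---|---|
| Any optimal solution of the SDP (1) | at least $0.25$ |
| The filter (9) | at most $0.2082$ |
| Any linear controller | at least $0.2026$ |

The SDP controller thus incurs at least 20% more worst-case regret than (9). It treats all frequencies alike, although only a fraction of about $8/\pi^2$ of the admissible disturbance power can be placed at the resonance. The filter (9) makes the regret small at the other frequencies.

## VI. CONCLUSION

For unconstrained, stabilisable time-invariant systems and long horizons, the factor $2/\pi$ of [1] for linear controllers improves to $8/\pi^2$ and no further. Two states suffice to approach this limit, and the corresponding loss of $\pi^2/8$ is incurred by the synthesised controller itself. Nonlinear controllers can go strictly below $8/\pi^2$. Whether they can approach $2/\pi$ on time-invariant systems remains open.
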